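\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\D}{\mathcal D_R}
\newcommand{\Db}{\overline{\mathcal D}_R}
\newcommand{\ha}{\widehat a}
\newcommand{\tz}{\widetilde z}

\title{Differentiate the Cube: A Short Proof of the Loss-to-Error Bound\\
for a Semigroup-Factorized SPDE Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural solver trained without reference solutions needs a guarantee that a small loss forces a small error. For their stochastic PDE solver BRiSE, Hu, Xu and Li bound the root-mean-square trajectory error by $2Te^{L_aT}(J^{1/2}+\Db^{1/3}J^{1/3})$, where $J$ is the mild-equation loss and $\Db$ measures the time derivative of the residual. We give a shorter proof under the same hypotheses. Every residual starts at zero, so its cubed norm is the integral of its own derivative. This identity replaces the interpolation lemma of the original proof and gives the stronger bound $Te^{L_aT}(3\Db J)^{1/3}$. The pathwise estimate underneath follows from a telescoping sum and a single use of Gr\"onwall's inequality. We also recover the half-order and total error estimates with smaller constants. Among bounds independent of the decoder degree, the constant $3^{1/3}$ and the exponent $1/3$ are optimal.
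\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
Semilinear stochastic partial differential equations (SPDEs) with additive noise can be solved one realization at a time. Once the stochastic convolution is subtracted, the noise enters only as a continuous input to an integral equation \cite{DZ}. The BRiSE solver of Hu, Xu and Li \cite{HXL} approximates this equation on successive time intervals and trains a network to make the residual small.

The training loss is an average over time, while the error of interest is a maximum over time. The central guarantee of that work, \cite[Theorem~3.2]{HXL}, passes from the first quantity to the second. Our purpose is to show that this passage needs only the fundamental theorem of calculus.

\subsection{Related Work}

\paragraph{Residual-based error estimates.}
Bounding the error of an approximate trajectory by its defect is classical \cite[Section~I.10]{HNW}. Hillebrecht and Unger \cite{HU} apply this principle to physics-informed networks for ordinary differential equations. Mishra and Molinaro \cite{MM} and Mukherjee et al.\ \cite{MFDL} derive error bounds for neural PDE solvers from stability estimates. These works use the residual of the differential equation. BRiSE uses the residual of an integral equation, restarted on each interval.

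\paragraph{The analysis of BRiSE.}
The closest work is \cite{HXL}, which contains the only earlier proof we know. It first solves a Gr\"onwall inequality on each interval and unrolls the resulting weighted recursion. It then proves an interpolation inequality for arbitrary Lipschitz functions, by measuring a neighborhood of a maximum point and separating two cases \cite[Lemma~4.2]{HXL}. The residuals are rescaled to fit this lemma, and its two terms are summed by separate inequalities. H\"older's and Minkowski's inequalities finish the argument. We keep the local error identity and the final H\"older step from that proof and replace what lies between them.

\paragraph{Inequalities between a function and its derivative.}
Differentiating a power of a function to bound its maximum is a standard device for one-dimensional inequalities of Sz.-Nagy and Gagliardo--Nirenberg type \cite{Nagy,Nir}. We claim no novelty for the device. Our observation is that it applies to mild residuals with no boundary term, because they vanish at the left endpoint. The interpolation argument in \cite{HXL} does not use this fact.

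\subsection{Main Contributions}
\begin{itemize}
\item We give a short, self-contained proof of \cite[Theorem~3.2]{HXL}, including the pathwise estimate \cite[Theorem~3.1]{HXL} on which it rests. It needs no separate interpolation lemma, case distinction, rescaling or weighted recursion.
\item The proof removes the term $J^{1/2}$ and lowers the remaining constant from $2$ to $3^{1/3}$. Two examples show that the result is sharp.
\item We deduce the temporal and total error estimates \cite[Theorem~4.4 and Corollary~4.5]{HXL} with smaller constants.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:method} states the two main estimates. Section~\ref{sec:theory} lists the hypotheses and gives the proofs; the whole proof of the main theorem is in Section~\ref{sec:proof}. Section~\ref{sec:examples} treats sharpness, and Section~\ref{sec:conclusion} concludes.

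\section{Preliminaries}\label{sec:prelim}
This section recalls how the SPDE reduces to a finite-dimensional integral equation.

\subsection{Problem Setup}
On $\mathcal H=L^2(D)$, consider
\[
\mathrm du=(Au+F(u))\dd t+\sigma\dd W^Q_t,\qquad u(0)=u_0,\qquad 0\le t\le T .
\]
Assume that an orthonormal basis $(\phi_k)$ satisfies $A\phi_k=-\lambda_k\phi_k$ and $Q\phi_k=q_k\phi_k$ with $\lambda_k,q_k\ge0$. Put $S(t)=e^{tA}$ and $Z(t)=\sigma\int_0^tS(t-r)\dd W^Q_r$. A mild solution satisfies
\begin{equation}\label{eq:spde}
u(t)-Z(t)=S(t)u_0+\int_0^tS(t-r)F(u(r))\dd r .
\end{equation}

\subsection{Spectral Galerkin Representation}
Let $I_Kx=\sum_{k\le K}x_k\phi_k$ for $x\in\R^K$, and let $P_K$ be the orthogonal projection onto the range of $I_K$. Set
\[
\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K),\quad E_s=e^{-s\Lambda},\quad
z=I_K^{-1}P_KZ,\quad G(x,y)=I_K^{-1}P_KF(I_K(x+y)).
\]
The Galerkin remainder $a$ solves $\dot a=-\Lambda a+G(a,z)$ with $a(0)=I_K^{-1}P_Ku_0$. Equivalently,
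\begin{equation}\label{eq:mild}
a(t)=E_{t-t'}a(t')+\int_{t'}^tE_{t-r}G(a(r),z(r))\dd r,\qquad 0\le t'\le t\le T .
\end{equation}
We write $|\cdot|$ for the Euclidean norm and $\|w\|_\infty$ for the supremum of the norm of a path $w$ over its time interval. Note that $|E_sx|\le|x|$ for $s\ge0$.

\section{Methodology}\label{sec:method}
This section recalls the rollout and loss of \cite{HXL} and states the estimates that connect them.

\subsection{Rollout and Mild Residual}
Let $H=T/N$ and $t_n=nH$, and let $\tz$ be the noise path given to the solver. Starting from $x_0$, BRiSE defines
\begin{equation}\label{eq:decoder}
\ha(t_n+s)=E_sx_n+\int_0^sE_{s-r}\Big(G(x_n,\tz(t_n))+\sum_{j=1}^M(r/H)^jc_{n,j}\Big)\dd r,
\qquad 0\le s\le H,
\end{equation}
and $x_{n+1}=\ha(t_{n+1})$. The vectors $c_{n,j}\in\R^K$ are network outputs. The two theorems below do not use this formula: they hold for every continuous path $\ha$.

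For $0\le n<N$ and $0\le s\le H$, the mild residual and its maximum are
\begin{equation}\label{eq:res}
R_n(s)=\ha(t_n+s)-E_s\ha(t_n)-\int_{t_n}^{t_n+s}E_{t_n+s-r}G(\ha(r),\tz(r))\dd r,
\qquad \rho_n=\|R_n\|_\infty .
\end{equation}
Sums over $n$ run from $0$ to $N-1$.

\begin{theorem}[Pathwise error estimate]\label{thm:path}
Under the hypotheses of Section~\ref{sec:setting}, with $e_0=a(0)-\ha(0)$,
\begin{equation}\label{eq:path}
\|a-\ha\|_\infty\le e^{L_aT}\Big(|e_0|+\sum_n\rho_n+L_z\int_0^T|z(t)-\tz(t)|\dd t\Big).
\end{equation}
\end{theorem}
This is \cite[Theorem~3.1]{HXL}. We prove it in Section~\ref{sec:proof} by summing over the intervals before applying Gr\"onwall's inequality.

\subsection{Continuous-Loss Control}
The loss and the residual derivative bound are, for one realization and in the mean,
\[
J_\omega=\frac1{NH^3}\sum_n\int_0^H|R_n(s)|^2\dd s,\quad J=\E J_\omega,\qquad
\D=\max_n\|R_n'\|_\infty,\quad \Db=(\E\D^2)^{1/2}.
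\]

\begin{theorem}[Loss-to-error bound]\label{thm:main}
Assume the hypotheses of Section~\ref{sec:setting} with deterministic $L_a,L_z$. Let the $R_n$ be $C^1([0,H];\R^K)$-valued random variables with $J,\Db<\infty$. Then
\begin{equation}\label{eq:rho}
\Big\|\sum_n\rho_n\Big\|_{L^2(\Omega)}\le T\,(3\Db J)^{1/3}.
\end{equation}
If moreover $e_0=0$ and $\tz=z$, then
\begin{equation}\label{eq:main}
\big(\E\|a-\ha\|_\infty^2\big)^{1/2}\le Te^{L_aT}(3\Db J)^{1/3}.
\end{equation}
\end{theorem}
Since $3^{1/3}<2$, the right side of \eqref{eq:main} is at most
\[
2Te^{L_aT}\big(J^{1/2}+\Db^{1/3}J^{1/3}\big),
\]
which is the bound of \cite[Theorem~3.2]{HXL}. Likewise, \eqref{eq:rho} implies \cite[Equation~(31)]{HXL}, the version used there for inexact data. We assume no independence and no restriction on $H\lambda_k$. The proof is in Section~\ref{sec:proof}.

\section{Theoretical Analysis}\label{sec:theory}
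After listing the hypotheses, we prove Theorems~\ref{thm:path} and~\ref{thm:main}. The convergence estimates that follow are applications and are not needed for either theorem.

\subsection{Analytical Setting}\label{sec:setting}
The hypotheses come from \cite[Section~4.1]{HXL}. The paths $a,\ha,z,\tz:[0,T]\to\R^K$ are continuous, and $a$ satisfies \eqref{eq:mild}. There are constants $L_a,L_z\ge0$ such that
\begin{equation}\label{eq:lip}
|G(x,y)-G(\bar x,\bar y)|\le L_a|x-\bar x|+L_z|y-\bar y|
\end{equation}
on a set $\mathcal O\subset\R^K\times\R^K$ that contains the trajectories $(a,z)$ and $(\ha,\tz)$. If they lie in $\mathcal O$ only up to some time, the pathwise argument applies up to that time. Paths that appear under an expectation are understood to be measurable.

We use Gr\"onwall's inequality in its basic form. If $\varphi$ is continuous, $L\ge0$, and $\varphi(t)\le b+L\int_0^t\varphi$ on $[0,T]$, then $\varphi(t)\le be^{Lt}$. Indeed, $e^{-Lt}(b+L\int_0^t\varphi)$ has nonpositive derivative.

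\subsection{Residual Error Bounds}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Put $\varphi=|a-\ha|$. For $t\in[t_n,t_{n+1}]$, Equations~\eqref{eq:mild} and~\eqref{eq:res} give
\[
(a-\ha)(t)=E_{t-t_n}(a-\ha)(t_n)-R_n(t-t_n)
+\int_{t_n}^tE_{t-r}\big[G(a(r),z(r))-G(\ha(r),\tz(r))\big]\dd r .
\]
Each $E_s$ is a contraction, so by \eqref{eq:lip},
\[
\varphi(t)-\varphi(t_n)\le\rho_n+\int_{t_n}^t\big(L_a\varphi+L_z|z-\tz|\big)\dd r .
\]
Add the same inequality for each complete interval before $t_n$. The left sides telescope, and we obtain $\varphi(t)\le b+L_a\int_0^t\varphi$, where $b$ is the expression in parentheses in \eqref{eq:path}. Gr\"onwall's inequality gives \eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:res}, $R_n(0)=0$. The function $x\mapsto|x|^3$ is $C^1$ on $\R^K$ with gradient $3|x|x$, so for every $s\in[0,H]$,
\begin{equation}\label{eq:cube}
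|R_n(s)|^3=3\int_0^s|R_n|\,\langle R_n,R_n'\rangle\dd r\le3\D\int_0^H|R_n|^2\dd r .
\end{equation}
Convexity of the cube and $NH=T$ now give
\[
\Big(\sum_n\rho_n\Big)^3\le N^2\sum_n\rho_n^3\le3N^2\D\cdot NH^3J_\omega=3T^3\D J_\omega .
\]
Raise this to the power $2/3$ and use H\"older's inequality with exponents $3$ and $3/2$:
\[
\E\Big(\sum_n\rho_n\Big)^2\le3^{2/3}T^2\,\E\big[\D^{2/3}J_\omega^{2/3}\big]
\le3^{2/3}T^2(\E\D^2)^{1/3}(\E J_\omega)^{2/3}=T^2(3\Db J)^{2/3}.
\]
This is \eqref{eq:rho}. When $e_0=0$ and $\tz=z$, Theorem~\ref{thm:path} reads $\|a-\ha\|_\infty\le e^{L_aT}\sum_n\rho_n$, and \eqref{eq:main} follows.
\end{proof}

\subsection{Convergence Estimates}

\paragraph{Temporal convergence.}
Let $a_n^*(s)$, $0\le s\le H$, solve the Galerkin equation driven by $z(t_n+s)$ with $a_n^*(0)=x_n$. We bound the local error as in \cite{HXL}. That paper then converts it into a residual. We instead transport it along exact solutions, by the classical argument known as Lady Windermere's fan \cite[Section~II.3]{HNW}.

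\begin{theorem}[Half-order estimate]\label{thm:half}
Assume the hypotheses of Section~\ref{sec:setting} with deterministic $L_a,L_z$. Let $\ha$ be given by \eqref{eq:decoder} with $\tz=z$ and $x_0=a(0)$. Suppose that the $a_n^*\in C^1([0,H];\R^K)$ exist, that $(a_n^*(s),z(t_n+s))\in\mathcal O$, and that for all $n$ and $s$,
\[
\|(a_n^*)'(s)\|_{L^2(\Omega)}\le B_a,\qquad
\sum_{j=1}^M\frac{\|c_{n,j}\|_{L^2(\Omega)}}{j+1}\le C_cH^{1/2}.
\]
Then, with $\kappa=|\sigma|(q_1+\dots+q_K)^{1/2}$,
\[
\big(\E\|a-\ha\|_\infty^2\big)^{1/2}\le
Te^{L_aT}\Big(\tfrac12L_aB_aH+\big(\tfrac23L_z\kappa+C_c\big)H^{1/2}\Big).
\]
\end{theorem}
The bound in \cite[Theorem~4.4]{HXL} has an additional factor $1+L_aH$ and has $\sqrt2\,\kappa$ in place of $\kappa$.

\begin{proof}
Let $\varphi=|a-\ha|$ and $\delta_n=\sup_s|a_n^*(s)-\ha(t_n+s)|$. The path $a_n^*$ has zero residual, so Theorem~\ref{thm:path} on one interval gives $|a(t_n+s)-a_n^*(s)|\le e^{L_aH}\varphi(t_n)$. Thus $\varphi\le e^{L_aH}\varphi(t_n)+\delta_n$ on $[t_n,t_{n+1}]$. Since $\varphi(0)=0$, induction gives $\|\varphi\|_\infty\le e^{L_aT}\sum_n\delta_n$.

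Subtracting \eqref{eq:decoder} from the mild equation for $a_n^*$ yields
\begin{equation}\label{eq:local}
\delta_n\le\int_0^H\big(L_a|a_n^*(r)-x_n|+L_z|z(t_n+r)-z(t_n)|\big)\dd r
+H\sum_{j=1}^M\frac{|c_{n,j}|}{j+1}.
\end{equation}
Here $\|a_n^*(r)-x_n\|_{L^2(\Omega)}\le B_ar$. For $\lambda_k>0$, put $\theta=e^{-\lambda_kr}$. The It\^o isometry gives
\[
\E|z_k(t+r)-z_k(t)|^2
=\sigma^2q_k\,\frac{(1-\theta)^2(1-e^{-2\lambda_kt})+1-\theta^2}{2\lambda_k}
\le\sigma^2q_k\,\frac{1-\theta}{\lambda_k}\le\sigma^2q_kr .
\]
For $\lambda_k=0$, the left side equals $\sigma^2q_kr$. Hence $\|z(t_n+r)-z(t_n)\|_{L^2(\Omega)}\le\kappa r^{1/2}$. By Minkowski's inequality in \eqref{eq:local},
\[
\|\delta_n\|_{L^2(\Omega)}\le\tfrac12L_aB_aH^2+\big(\tfrac23L_z\kappa+C_c\big)H^{3/2}.
\]
Summing over the $T/H$ intervals proves the theorem.
\end{proof}

\paragraph{Spatial truncation and total error.}
Suppose that $F$ is globally $L$-Lipschitz on $\mathcal H$ and that $u$ and $Z$ have continuous paths. With $P_K^\perp=I-P_K$, the spatial error quantity of \cite{HXL} is
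\[
\mathcal E_{\rm sp}=e^{LT}\big(\|P_K^\perp u_0\|+T\|P_K^\perp F(u)\|_\infty\big)
+(1+LTe^{LT})\|P_K^\perp Z\|_\infty .
\]

\begin{corollary}[Total error]
Under these assumptions and those of \eqref{eq:rho}, the field $\widehat u=I_K(\ha+\tz)$ satisfies
\begin{align*}
\big(\E\|u-\widehat u\|_\infty^2\big)^{1/2}\le{}&\|\mathcal E_{\rm sp}\|_{L^2(\Omega)}
+(1+L_zTe^{L_aT})\big(\E\|z-\tz\|_\infty^2\big)^{1/2}\\
&+e^{L_aT}\big(\|e_0\|_{L^2(\Omega)}+T(3\Db J)^{1/3}\big).
\end{align*}
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:path} works unchanged for the contraction semigroup $S$ on $\mathcal H$. Apply it with $N=1$, drift $(x,y)\mapsto P_KF(x+y)$, exact pair $(I_Ka,P_KZ)$ and approximate pair $(u-Z,Z)$. By \eqref{eq:spde}, the residual is $\int_0^sS(s-r)P_K^\perp F(u(r))\dd r$, whose norm is at most $T\|P_K^\perp F(u)\|_\infty$. Therefore the first two terms of
\[
u-\widehat u=(u-Z-I_Ka)+P_K^\perp Z+I_K(z-\tz)+I_K(a-\ha)
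\]
together have norm at most $\mathcal E_{\rm sp}$. Since $I_K$ is an isometry, the claim follows from Minkowski's inequality, with \eqref{eq:path} and \eqref{eq:rho} applied to the last term.
\end{proof}

\section{Sharpness Examples}\label{sec:examples}
We test \eqref{eq:main} on the decoder \eqref{eq:decoder} with $K=1$, $\Lambda=0$, $G=0$ and $a(0)=x_0=0$. Then $a=0$ for every noise path, and we may take $L_a=0$. On all intervals use the same polynomial $p(\tau)=\sum_{j=1}^Mc_j\tau^j$, with $0\le p\le p(1)=1$ on $[0,1]$. Writing $P(\tau)=\int_0^\tau p$, we have $R_n(s)=HP(s/H)$, and so
\[
\Db=1,\qquad J=\int_0^1P(\tau)^2\dd\tau,\qquad\|a-\ha\|_\infty=TP(1).
\]

\subsection{Example 1: The Constant}
Take $p(\tau)=1-(1-\tau)^M$. Since $0\le P(\tau)\le\tau$, we have $J\le1/3$, and the right side of \eqref{eq:main} is at most $T$. The left side equals $TM/(M+1)$. Hence no constant below $3^{1/3}$ works for all $M$.

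\subsection{Example 2: The Exponent}
Take $p(\tau)=\tau^M$. Then $J=(M+1)^{-2}(2M+3)^{-1}$ tends to zero as $M\to\infty$, while $\Db=1$. The error is $T/(M+1)\ge T(2J)^{1/3}$. Hence no bound $CJ^\alpha$ with $\alpha>1/3$ and $C=C(T,L_a,\Db)$ works for all $M$.

\section{Discussions and Conclusions}\label{sec:conclusion}

\paragraph{What does the proof achieve?}
It establishes the loss-to-error guarantee of Hu, Xu and Li under their hypotheses, with one term in place of two and a sharp constant. Because it uses only continuity of the rollout and the definition of the residual, it also covers other decoders trained on the same loss.

\paragraph{Why does it work?}
An interpolation inequality for all Lipschitz functions must accommodate nonzero constants, whose derivative vanishes. They account for the term $J^{1/2}$ and the case distinction in the original argument. A mild residual starts at zero, so this possibility never arises. The cube is the right power because its derivative is bounded by the loss integrand $|R_n|^2$ times $3|R_n'|$.

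\paragraph{What remains open?}
As in \cite{HXL}, the guarantee concerns the population loss and depends on a bound for $\Db$. Using it for a trained model still requires control of that quantity and of the sampling and quadrature errors. Our examples also let the degree $M$ grow, so they do not determine the best bound for the quadratic decoder driven by Ornstein--Uhlenbeck paths.

\end{document}
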